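# Asymptotic Normality of the Sample-Split Regression Estimator: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Yang and Kim (2026) showed that the sample-split regression (SREG) estimator of a finite-population total has the same normal limit as the oracle difference estimator. Their theorem rests on a conditional fluctuation condition, which they check separately for simple random, stratified and rejective sampling. This note gives a short, self-contained proof of both parts. The limit theorem follows from one Cauchy–Schwarz inequality that treats all folds together. The fluctuation condition follows for all three designs at once by exchanging a sampled unit with an unsampled one. No conditional inclusion probability has to be computed or expanded. A proof of consistency of the variance estimator is included.

## 1 Introduction

A model-assisted estimator of a population total adds a design-weighted sum of residuals to a sum of predictions (Breidt and Opsomer, 2017). When the predictor is flexible, fitting it on the units that supply the residuals can cause serious bias. Cross-fitting (Chernozhukov et al., 2018) addresses this by dividing the population into folds and predicting each fold from the sample outside it.

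Kwon, Yang and Kim (2026), hereafter KYK, developed a design-based theory for the resulting SREG estimator. Their main result, Theorem 4, gives it the normal limit of the oracle difference estimator when the predictions are consistent in mean square, at any rate. The obstacle is dependence. Under a fixed-size design, the training sample determines how many units are selected in the remaining fold, and so it shifts the inclusion probabilities there. KYK control this effect by a conditional fluctuation condition. They reach the theorem through a fold-wise mean-square lemma and a corollary, and then verify the condition in three design-specific propositions.

Related work meets the same obstacle. Lu et al. (2025) construct conditionally independent folds for randomized experiments, and Dagdoug and Haziza (2026) discuss that construction for surveys. An et al. (2026) impose conditions on conditional inclusion probabilities and covariances. Their Proposition 1 checks these for simple random sampling, and they anticipate analogues for stratified and rejective sampling. Chiba and Morikawa (2026, Theorem 4.4) cover several designs, including rejective sampling, under a superpopulation model with non-informative selection. The customary tools for rejective inclusion probabilities are the asymptotic expansions of Hájek (1964) and Boistard et al. (2012).

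This note makes two simplifications. (i) Each fold remainder is divided by its own conditional root mean square. The theorem then follows from one inequality, without an intermediate lemma, a union bound over folds, or an estimate of fold sizes. (ii) One exchange identity verifies the fluctuation condition for a family containing all three designs. It needs no expansion, local limit theorem or hypergeometric calculation, and no balance of folds within strata. No result of KYK is used.

Several ingredients are borrowed. The first step is a self-normalized version of the familiar passage from conditional to unconditional bounds (Chernozhukov et al., 2018, Lemma 6.1). The persistence of the design's form under conditioning, and the split into conditional variance and squared bias, also appear in KYK. Negative correlation under rejective sampling is classical. So is the two-unit exchange relation, which underlies the standard formula for joint inclusion probabilities (Chen et al., 1994; Aires, 1999). Summing such relations to get an approximate equation for a mean is in the spirit of Stein's method of exchangeable pairs (Chatterjee, 2007). I have not seen it used for the cross-fitting remainder. The argument for the variance estimator is a standard perturbation bound.

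The comparison with earlier proofs has two limits. The route from the fluctuation condition to the limit law is already short in KYK, so the gain in (i) is modest and the larger gain is in (ii). Also, I did not have access to KYK's supplement or to the appendices of the other 2026 papers, so the comparison is with their main texts.

Section 2 fixes notation, Section 3 states the limit theorems, Section 4 treats the designs, and Section 5 concludes. Complete proofs are in the supplementary material at the end.

## 2 Basic Setup

### 2.1 Finite population and sampling design

The population $U_N=\{1,\dots,N\}$ carries fixed outcomes $y_i$ and fixed oracle predictions $m_i$. Put $e_i=y_i-m_i$ and $T=\sum_{i\in U_N}y_i$. A random sample $A$ of size $n$ has indicators $I_i$, inclusion probabilities $\pi_i=\mathbb E I_i>0$ and $\pi_{ij}=\mathbb E I_iI_j$, and covariances $\Delta_{ij}=\pi_{ij}-\pi_i\pi_j$. For $a\in\mathbb R^N$, write $\|a\|_N^2=N^{-1}\sum_i a_i^2$.

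### 2.2 The sample-split estimator and its remainder

Labels $\kappa=(\kappa_1,\dots,\kappa_N)$, drawn independently of $A$, divide the population into folds $U_k=\{i:\kappa_i=k\}$ of sizes $N_k$, for $k=1,\dots,K$. An average over an empty fold is read as zero. Probabilities refer to the pair $(A,\kappa)$, which takes finitely many values. The training information for fold $k$ is
$$
\mathcal G_k=\sigma\big(\kappa,\ \{I_j:j\notin U_k\}\big).
$$
For $i\in U_k$, let $\widehat m_i$ be the prediction fitted outside $U_k$, and let $\delta_i=\widehat m_i-m_i$. The SREG and oracle difference estimators are
$$
\widehat T_{\rm SREG}=\sum_{i\in U_N}\widehat m_i+\sum_{i\in A}\frac{y_i-\widehat m_i}{\pi_i},
\qquad
\widehat T_{\rm diff}=\sum_{i\in U_N}m_i+\sum_{i\in A}\frac{y_i-m_i}{\pi_i}.
$$
Their difference is
$$
R_N:=\widehat T_{\rm SREG}-\widehat T_{\rm diff}=-\sum_{i\in U_N}\Big(\frac{I_i}{\pi_i}-1\Big)\delta_i. \tag{1}
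$$

## 3 Design-Based Asymptotic Theory

Limits are taken along a sequence of populations with $N\to\infty$. The following assumptions are those of KYK, with their labels.

**(A1) Bounded inclusion probabilities.** There is a constant $c>0$ with $c\le\pi_i\le1-c$ for all $i$ and $N$.

**(A2\*) Conditional fluctuation bound.** For each $\eta\in(0,1)$ there are constants $C_\eta$ and $N_\eta$ with the following property. If $N\ge N_\eta$, then with probability at least $1-\eta$,
$$
\mathbb E\Bigg[\bigg\{\frac1{N_k}\sum_{i\in U_k}\Big(\frac{I_i}{\pi_i}-1\Big)a_i\bigg\}^2\,\Bigg|\,\mathcal G_k\Bigg]\le\frac{C_\eta}{n}\cdot\frac1{N_k}\sum_{i\in U_k}a_i^2 \tag{2}
$$
for every $k$ and every $\mathcal G_k$-measurable array $(a_i)_{i\in U_k}$.

**(A4) Honesty.** The array $(\widehat m_i)_{i\in U_k}$ is $\mathcal G_k$-measurable for each $k$. The labels are independent and uniform on $\{1,\dots,K\}$, and $K$ is bounded.

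**(A5) Consistent prediction.** $\max_k N_k^{-1}\sum_{i\in U_k}\delta_i^2=o_p(1)$.

**(A6) Oracle limit law.** $\sqrt n\,(\widehat T_{\rm diff}-T)/N\xrightarrow{d}N(0,V)$, where $V>0$ is the asymptotic design variance.

Averaging (A5) over folds gives $\|\delta\|_N=o_p(1)$. This is the only consequence of (A5) that is used.

**Theorem 1 (Oracle equivalence and asymptotic normality).** *Under (A2\*), (A4) and (A5),*
$$
\sqrt n\,R_N/N=o_p(1). \tag{3}
$$
*If (A6) also holds, then*
$$
\sqrt n\,(\widehat T_{\rm SREG}-T)/N\xrightarrow{d}N(0,V). \tag{4}
$$

Theorem 1 contains Corollary 3 and Theorem 4 of KYK. It omits their hypotheses (A1) and $n/N\to f\in(0,1)$, and its proof uses only the measurability clause of (A4).

For variance estimation, define
$$
\widehat V_{\rm HT}(a)=\sum_{i,j\in A}\frac{\Delta_{ij}}{\pi_{ij}}\frac{a_i}{\pi_i}\frac{a_j}{\pi_j}.
$$
KYK's estimator is $\widehat V=\widehat V_{\rm HT}(e-\delta)$, since $e_i-\delta_i=y_i-\widehat m_i$. Four more of their conditions are needed.

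**(A2) Weak dependence.** $\max_i\sum_j|\Delta_{ij}|\le C_\Delta\, n/N$ for a constant $C_\Delta$.

**(A′1) Joint positivity.** There is a constant $c_2>0$ with $\pi_{ij}\ge c_2$ whenever $i\ne j$.

**(A′3) Residual moments.** $N^{-1}\sum_ie_i^4=O(1)$.

**(A′7) Consistency for fixed arrays.** If $a$ is nonrandom and $N^{-1}\sum_ia_i^4=O(1)$, then $nN^{-2}\{\widehat V_{\rm HT}(a)-\operatorname{Var}(\sum_{i\in A}a_i/\pi_i)\}=o_p(1)$.

**Theorem 2 (Variance estimation).** *Under (A2), (A5), (A′1), (A′3) and (A′7),*
$$
nN^{-2}\{\widehat V-\operatorname{Var}(\widehat T_{\rm diff})\}=o_p(1). \tag{5}
$$
*If (A2\*), (A4) and (A6) also hold, with $V=\lim nN^{-2}\operatorname{Var}(\widehat T_{\rm diff})$, then $(\widehat T_{\rm SREG}-T)/\widehat V^{1/2}\xrightarrow{d}N(0,1)$.*

This recovers Theorem 5 of KYK, whose last assertion uses (A6) implicitly.

## 4 Verification of the Conditional Fluctuation Condition

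Applying Theorem 1 to a particular design requires (A2\*). This section establishes it for KYK's three designs together.

### 4.1 One family containing the three designs

Fix strata $S_1,\dots,S_H$ partitioning $U_N$, integers $0\le n_h\le|S_h|$, and weights $\omega_i>0$. The *stratified rejective design* is
$$
\mathbb P(A=s)\ \propto\ \mathbf 1\{|s\cap S_h|=n_h\text{ for all }h\}\prod_{i\in s}\omega_i. \tag{6}
$$
Taking $H=1$ gives rejective sampling, and equal weights give stratified simple random sampling without replacement. Both choices together give simple random sampling without replacement.

Given $\mathcal G_k$, the factors in (6) belonging to units outside $U_k$ are fixed. Hence the conditional law of $A\cap U_k$ again has the form (6), with strata $S_h\cap U_k$ and sample sizes $n_h-|(A\cap S_h)\setminus U_k|$. The following classical bound therefore applies both before and after conditioning.

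**Lemma 3 (Variance bound).** *Under (6), $\sum_j|\Delta_{ij}|\le\frac12$ for every $i$. Moreover, $\operatorname{Var}(\sum_ia_iI_i)\le\frac12\sum_ia_i^2$ for every nonrandom $a$.*

### 4.2 Conditional inclusion probabilities

For $i\in U_k$, put $q_i=\mathbb E(I_i\mid\mathcal G_k)$. What remains is to control the shift $q_i-\pi_i$.

Let $i\ne j$ belong to $S_h\cap U_k$. Replacing $i$ by $j$ is a bijection from the samples containing $i$ but not $j$ to those containing $j$ but not $i$. It changes no stratum count and no indicator outside $U_k$, and it multiplies the probability (6) by $\omega_j/\omega_i$. This proves the *exchange identity*
$$
\omega_j\,\mathbb E\{I_i(1-I_j)\mid\mathcal G_k\}=\omega_i\,\mathbb E\{(1-I_i)I_j\mid\mathcal G_k\}. \tag{7}
$$
The identity also holds for $j=i$, when both sides are zero. A weighted sum of (7) over $j$ is a linear equation for $q_i$, up to an error that Lemma 3 controls. The outcome is the next lemma.

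**Lemma 4 (Stability under conditioning).** *Under (6) and (A1), every $i\in S_h\cap U_k$ satisfies*
$$
\mathbb E\{(q_i-\pi_i)^2\mid\kappa\}\le\frac1{2c^2\,|S_h\cap U_k|}.
$$

### 4.3 The fluctuation bound

Lemma 3 bounds the conditional variance of the sum in (2), and Lemma 4 bounds its conditional bias.

**Proposition 5 (Stratified rejective sampling).** *Assume (6) and (A1), and let $Q_k=\sum_{i\in U_k}(q_i-\pi_i)^2$. Then $\mathbb EQ_k\le H/(2c^2)$, and every $\mathcal G_k$-measurable array satisfies*
$$
\mathbb E\Bigg[\bigg\{\sum_{i\in U_k}\Big(\frac{I_i}{\pi_i}-1\Big)a_i\bigg\}^2\,\Bigg|\,\mathcal G_k\Bigg]\le\frac{\frac12+Q_k}{c^2}\sum_{i\in U_k}a_i^2. \tag{8}
$$
*Condition (A2) holds. Condition (A2\*) holds if $H$ and $K$ are bounded and $\max_k n/N_k=O_p(1)$.*

The requirement $\max_k n/N_k=O_p(1)$ is met by balanced folds, and under (A4) by the law of large numbers. For the equal-weight designs with $H$ fixed, sampling fractions with limits in $(0,1)$ give (A1) for all large $N$. Proposition 5 thus yields (A2\*) in every case covered by KYK's Propositions 6–8, with (8) replacing their design-specific bounds.

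**Corollary 6.** *Under (6) with $H$ bounded, assumptions (A1), (A4), (A5) and (A6) imply (3) and (4).*

**Remark (The number of strata).** The restriction on $H$ cannot simply be dropped. Fix $K\ge2$, divide the population into pairs $\{i,i'\}$, and select one unit uniformly and independently from each pair. Both (A1) and (A2) hold. The errors
$$
\delta_i=N^{-1/2}(1-2I_{i'})\,\mathbf 1\{\kappa_i\ne\kappa_{i'}\}
$$
are honest and satisfy (A5). Since $I_i/\pi_i-1=1-2I_{i'}$, equation (1) gives $R_N=-N^{-1/2}\#\{i:\kappa_i\ne\kappa_{i'}\}$. With independent uniform labels, $\sqrt n\,R_N/N$ converges in probability to $-(1-1/K)/\sqrt2$, so (3) fails.

## 5 Concluding Remarks

The oracle equivalence of SREG under simple random, stratified and rejective sampling has one elementary explanation. Negative correlation bounds the conditional variance of a fold remainder. Its conditional bias is small because each unit can be exchanged with every other unit in its stratum and fold. The bound (8) is nonasymptotic and allows the weights $\omega_i$ to depend on the outcomes, so informative designs are covered. It also covers unequal probabilities within strata, a case not among KYK's three propositions.

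## Supplementary Material: Proofs

Section S1 is the entire proof of the main theorem. Section S2 treats variance estimation, and Sections S3–S5 verify (A2\*).

### S1 Proof of Theorem 1

Put
$$
\lambda_k=\frac{N_k}{N},\qquad r_k=\frac1{N_k}\sum_{i\in U_k}\Big(\frac{I_i}{\pi_i}-1\Big)\delta_i,\qquad v_k=\mathbb E(r_k^2\mid\mathcal G_k).
$$
On $\{v_k=0\}$ we have $r_k=0$ almost surely, and we read $0/0$ as $0$. By (1) and the Cauchy–Schwarz inequality,
$$
\frac{nR_N^2}{N^2}=n\Big(\sum_k\lambda_kr_k\Big)^2\le\Big(\sum_k\lambda_k\frac{r_k^2}{v_k}\Big)\Big(n\sum_k\lambda_kv_k\Big).
$$
Since $\lambda_k$ and $v_k$ are $\mathcal G_k$-measurable, the first factor has mean at most $\sum_k\mathbb E\lambda_k=1$. It is therefore $O_p(1)$.

By (A4), we may take $a_i=\delta_i$ in (2). For $N\ge N_\eta$, the second factor is then at most $C_\eta\|\delta\|_N^2$ with probability at least $1-\eta$. As $\|\delta\|_N=o_p(1)$ and $\eta$ is arbitrary, this factor is $o_p(1)$.

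This proves (3), and (4) follows from (A6) and Slutsky's theorem. ∎

### S2 Proof of Theorem 2

Write $\widehat V_{\rm HT}(a)=a^\top Ma$, where $M_{ij}=I_iI_j\Delta_{ij}/(\pi_{ij}\pi_i\pi_j)$. For $N\ge2$, (A′1) also gives $\pi_{ii}=\pi_i\ge c_2$. By (A2) and $n\le N$, the absolute row sums of $M$ are at most $L=C_\Delta/c_2^3$. Because $M$ is symmetric, its operator norm is also at most $L$. Hence
$$
\frac n{N^2}\big|\widehat V-\widehat V_{\rm HT}(e)\big|=\frac n{N^2}\big|\delta^\top M(2e-\delta)\big|\le L\,\|\delta\|_N\big(2\|e\|_N+\|\delta\|_N\big).
$$
The right side is $o_p(1)$, since $\|e\|_N^4\le N^{-1}\sum_ie_i^4=O(1)$. Now (A′7) with $a=e$ gives (5).

Under the additional assumptions, $n\widehat V/N^2\xrightarrow{p}V>0$. The studentized limit follows from (4) and Slutsky's theorem. ∎

### S3 Proof of Lemma 3

Different strata are sampled independently, so $\Delta_{ij}=0$ across strata. Let $i\ne j$ lie in $S_h$, and put $t=n_h-1$. Let $g_\ell$ be the elementary symmetric polynomial of degree $\ell$ in the weights of $S_h\setminus\{i,j\}$, with $g_0=1$ and $g_\ell=0$ for $\ell<0$.

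The outcomes $(1,1),(0,0),(1,0),(0,1)$ of $(I_i,I_j)$ have probabilities
$$
\omega_i\omega_jg_{t-1}/Z,\qquad g_{t+1}/Z,\qquad \omega_ig_t/Z,\qquad \omega_jg_t/Z,
$$
where $Z$ is the normalizing constant of the stratum. The covariance is the product of the first two minus the product of the last two, so
$$
\Delta_{ij}=\omega_i\omega_j\,(g_{t-1}g_{t+1}-g_t^2)/Z^2\le0.
$$
The last step is the weak form of Newton's inequality, which holds coefficient by coefficient. Indeed, take a monomial of degree $2t$ with $2u$ exponents equal to one and all others zero or two. It occurs $\binom{2u}{u-1}$ times in $g_{t-1}g_{t+1}$ and $\binom{2u}{u}$ times in $g_t^2$.

The sample size is fixed, so $\sum_j\Delta_{ij}=0$. Thus $\sum_j|\Delta_{ij}|=2\pi_i(1-\pi_i)\le\frac12$. Finally, $|a_ia_j|\le(a_i^2+a_j^2)/2$ gives
$$
\sum_{i,j}\Delta_{ij}a_ia_j\le\sum_ia_i^2\sum_j|\Delta_{ij}|\le\tfrac12\sum_ia_i^2. \qquad ∎
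$$

### S4 Proof of Lemma 4

Condition on $\kappa$ throughout. This leaves the law of $A$ unchanged, so $\mathbb Eq_i=\pi_i$. Let $B=S_h\cap U_k$, fix $i\in B$, and define
$$
\theta_j=\frac{\omega_i}{\omega_i+\omega_j},\qquad X=\sum_{j\in B}(1-\theta_j)(1-I_j),\qquad Y=\sum_{j\in B}\theta_jI_j.
$$
Write $\mu_X$ and $\mu_Y$ for the means. Since $0<\theta_j<1$, (A1) and Lemma 3 give
$$
\mu_X+\mu_Y\ge c|B|,\qquad \operatorname{Var}X+\operatorname{Var}Y\le\tfrac12\sum_{j\in B}\{(1-\theta_j)^2+\theta_j^2\}\le\tfrac12|B|. \tag{9}
$$

Divide (7) by $\omega_i+\omega_j$ and sum over $j\in B$. This yields $\mathbb E(I_iX\mid\mathcal G_k)=\mathbb E\{(1-I_i)Y\mid\mathcal G_k\}$, which rearranges to
$$
(\mu_X+\mu_Y)\,q_i-\mu_Y=\mathbb E\big\{(1-I_i)(Y-\mu_Y)-I_i(X-\mu_X)\,\big|\,\mathcal G_k\big\}.
$$
The square of the expression in braces is either $(Y-\mu_Y)^2$ or $(X-\mu_X)^2$. The variance of the left side is at most its second moment, so conditional Jensen's inequality gives
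$$
(\mu_X+\mu_Y)^2\operatorname{Var}(q_i)\le\operatorname{Var}X+\operatorname{Var}Y.
$$
By (9), $\operatorname{Var}(q_i)\le1/(2c^2|B|)$. ∎

### S5 Proof of Proposition 5

By Lemma 4, each nonempty set $S_h\cap U_k$ contributes at most $1/(2c^2)$ to $\mathbb E(Q_k\mid\kappa)$. Hence $\mathbb EQ_k\le H/(2c^2)$.

Put $b_i=a_i/\pi_i$. The left side of (8) equals
$$
\operatorname{Var}\Big(\sum_{i\in U_k}b_iI_i\,\Big|\,\mathcal G_k\Big)+\Big\{\sum_{i\in U_k}(q_i-\pi_i)b_i\Big\}^2.
$$
The first term is at most $\frac12\sum_{i\in U_k}b_i^2$, by Lemma 3 for the conditional design. The second is at most $Q_k\sum_{i\in U_k}b_i^2$, by Cauchy–Schwarz. Since $b_i^2\le a_i^2/c^2$, this proves (8).

Condition (A2) follows from Lemma 3, because $n/N=N^{-1}\sum_i\pi_i\ge c$.

Finally, dividing (8) by $N_k^2$ gives (2) with $C_\eta$ replaced by
$$
\Lambda=\max_k\frac{n\,(\frac12+Q_k)}{c^2N_k},
$$
which does not depend on the array. If $H$ and $K$ are bounded, then $\mathbb E\sum_kQ_k=O(1)$. Together with $\max_kn/N_k=O_p(1)$, this gives $\Lambda=O_p(1)$, and (A2\*) follows. ∎
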